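# On Sharp Poincaré Inequalities With the Swirling Strength in Place of the Velocity Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Determinant-based vortex cost functionals see only the imaginary parts of the eigenvalues of the velocity gradient. It is shown that this quantity, the swirling strength, nevertheless controls a planar incompressible no-slip flow in $L^p$ for $2\le p<\infty$. The best constant is found for every centrally symmetric convex domain. Bounded swirling strength yields exponential integrability of the velocity. The threshold is $\pi$ divided by the length of the longest chord, provided that this length is the same for the domain and its closure. In three dimensions the inequality holds for $p=2$ only. A lower bound for the planar vortex cost and an application to the Navier-Stokes equations are given.

Key words: Cost functional, Swirling strength, Poincaré inequality, Best constant, Hessian determinant.

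## 1 Introduction

This paper concerns the vortex cost functional

$$J(\mathbf u,\Omega)=\int_\Omega g(\det\nabla\mathbf u)\,dx,\qquad g(t)=\frac{(t^+)^3}{1+t^2},\tag{1}$$

on the space of incompressible no-slip flows

$$V(\Omega)=\{\mathbf u\in\mathbf H_0^1(\Omega):\operatorname{div}\mathbf u=0\}.$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain and $t^+=\max(t,0)$. Costs of this type were proposed in [5]. Kasumba and Kunisch computed the shape derivative of (1) in [7], where it is called $J_3$, and used such costs for channel design in [8].

The functional depends on the flow only through the *swirling strength* $\sigma(\mathbf u)$, the largest imaginary part of an eigenvalue of $\nabla\mathbf u$ [15]. In the plane, $\sigma(\mathbf u)^2=(\det\nabla\mathbf u)^+$, so shear and strain of any size cost nothing. We ask how large a confined flow can be if it swirls little. More precisely, we look for the least constant $C_p(\Omega)$ in

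$$\|\mathbf u\|_{L^p}\le C_p(\Omega)\,\|\sigma(\mathbf u)\|_{L^p},\qquad\mathbf u\in V(\Omega).\tag{2}$$

In terms of a stream function $\psi$, inequality (2) bounds $\nabla\psi$ by the positive part of $\det D^2\psi$. For convex or concave $\psi$, estimates by the Hessian determinant are well developed, see [12] for symmetrization and [13], [14] for Poincaré inequalities between Hessian integrals. For convex $\psi$ with zero boundary values and bounded determinant, Le [9] improved an estimate of Caffarelli [2] to a log-Lipschitz bound. This implies that $\exp(\alpha|\nabla\psi|)$ is integrable for some $\alpha>0$. Barriers also bound non-convex functions [10, Lemma 2.1], but the passage to the gradient uses convexity, and the stream function of a nonzero no-slip flow is never convex or concave.

The bound (2) for $p=2$ follows by taking the second moment of the pressure equation. It is analogous to Burago's estimate of area by total positive curvature [1], and we do not claim it as new. We know of no earlier estimate of the form (2) for $p>2$ without convexity.

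Let $R$ be the circumradius of $\Omega$. Let $L$ and $\bar L$ be the suprema of the lengths of segments contained in $\Omega$ and in $\bar\Omega$, respectively. We prove the following.

- For $2\le p<\infty$ we have $\frac12K_pL\le C_p(\Omega)\le K_pR$, with $K_p$ given by (5) below. The bounds coincide for every centrally symmetric convex domain (Theorem 2.1).
- Among flows with $\sigma(\mathbf u)\le1$, the integral of $\exp(\alpha|\mathbf u|)$ is bounded if $\alpha<\pi/\bar L$ and unbounded if $\alpha>\pi/L$. Thus the threshold is set by the longest straight chord, even when the diameter is much larger (Theorem 2.2).
- The cost (1) satisfies $J(\mathbf u,\Omega)\ge\int_\Omega g\big(|\mathbf u|^2/(90R^2)\big)\,dx$ (Theorem 3.1).
- In three dimensions (2) holds only for $p=2$. Even a uniform bound on $\sigma(\mathbf u)$ gives no higher integrability (Theorem 3.2).

The method has three parts. First, we derive a weighted identity for one velocity component. For convex $\psi$ it is a weak form of the partial Legendre transform [11], but it holds without any invertibility. Second, we superpose these identities over all directions, in the manner of plane wave decompositions [6]. A nonlocal minimum principle shows that no constant is lost in this step. Third, we show that regions of high speed are almost straight, a quantitative relative of the developability theorem of Hartman and Nirenberg [4].

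Section 2 contains the planar inequalities. Section 3 treats the cost (1), the Monge-Ampère operator and three-dimensional flows. The minimum principle is proved in the Appendix.

## 2 The planar inequalities

### 2.1 Notation

No regularity of $\partial\Omega$ is assumed. Fields in $V(\Omega)$ are extended by zero, and $\|\cdot\|_p$ denotes the $L^p$ norm. We write $\sigma$ for $\sigma(\mathbf u)$. In upper estimates the origin is chosen so that $|x|\le R$ on $\Omega$. Dilation gives

$$C_p(\lambda\Omega)=\lambda C_p(\Omega).\tag{3}$$

For a scalar $\psi$ we set $\mathbf{curl}\,\psi=(\partial_2\psi,-\partial_1\psi)$, so that $\det\nabla\mathbf{curl}\,\psi=\det D^2\psi$.

For $2<p<\infty$ let

$$N(t)=\frac2p+\frac{p-2}{p}\,(t^+)^{p/(p-2)},\qquad \ell(a)=\int_0^a\Big(2\int_t^aN(\tau)\,d\tau\Big)^{-1/2}dt.\tag{4}$$

The function $N$ is $C^1$, convex and nondecreasing. We define

$$\ell_p=\sup_{a>0}\ell(a),\qquad K_p=\frac{\sqrt{p(p-1)}}{\ell_p},\qquad K_2=1.\tag{5}$$

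### 2.2 A weighted identity

**Lemma 2.1.** *Let $\mathbf u\in V(\Omega)$, let $e$ be a unit vector and let $w\in C^2(\mathbb R)$. Suppose that $F\in C^2(\mathbb R)$, $F(0)=F'(0)=0$ and $F''$ is bounded. Then*

$$-\int w''(x\cdot e)\,F(\mathbf u\cdot e)\,dx=\int w(x\cdot e)\,F''(\mathbf u\cdot e)\det\nabla\mathbf u\,dx.\tag{6}$$

*Proof.* Rotate so that $e=(1,0)$. For a smooth divergence-free field,

$$\begin{aligned}F''(u_1)\det\nabla\mathbf u&=\partial_1\big(F'(u_1)\partial_2u_2\big)-\partial_2\big(F'(u_1)\partial_1u_2\big)\\&=-\partial_1^2\big(F(u_1)\big)-\partial_2\big(F'(u_1)\partial_1u_2\big).\end{aligned}\tag{7}$$

Multiplication by $w(x_1)$ and integration give (6) for the mollifications of $\mathbf u$. These converge in $\mathbf H^1$ and almost everywhere, so both integrands converge in $L^1$. □

The choice $w=1$, $F(t)=t^2$ gives $\int\det\nabla\mathbf u\,dx=0$. Hence $\int|\det\nabla\mathbf u|\,dx=2\|\sigma\|_2^2$.

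**Lemma 2.2.** *Let $2<p<\infty$, $\mathbf u\in V(\Omega)$ and $\sigma\in L^p$. Then $|\mathbf u|^p$ and $|\mathbf u|^{p-2}\det\nabla\mathbf u$ are integrable, and (6) holds for $F(t)=|t|^p$.*

*Proof.* Define $F_n$ by $F_n(0)=F_n'(0)=0$ and $F_n''(t)=p(p-1)\min(|t|,n)^{p-2}$. Since $F_n(t)\ge\min(|t|,n)^p$,

$$0\le F_n''\le p(p-1)F_n^{1-2/p}.\tag{8}$$

With $w(s)=R^2-s^2$, identity (6) and Hölder's inequality yield

$$2\int F_n(\mathbf u\cdot e)\le R^2\int F_n''(\mathbf u\cdot e)\,\sigma^2\le p(p-1)R^2\Big(\int F_n(\mathbf u\cdot e)\Big)^{1-2/p}\|\sigma\|_p^2 .$$

All three terms are therefore bounded uniformly in $n$. With $w=1$ we obtain

$$\int F_n''(\mathbf u\cdot e)\,|\det\nabla\mathbf u|=2\int F_n''(\mathbf u\cdot e)\,\sigma^2,$$

which is bounded as well. Monotone convergence, applied in both coordinate directions, proves the integrability. Dominated convergence then gives (6). □

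### 2.3 Construction of the weights

**Lemma 2.3.** *For $2<p<\infty$ we have $\sqrt2\le\ell_p\le\pi/2$, and $\ell_p\to\pi/2$ as $p\to\infty$. There are even concave functions $w_*,\phi\in C^2[-\ell_p,\ell_p]$, positive and smooth in the interior and zero at the end points, such that*

$$-w_*''=N(w_*),\qquad\int_{-\ell_p}^{\ell_p}\Big(-\frac{\phi''}{\phi}\Big)^{p/2}\phi\,ds=\int_{-\ell_p}^{\ell_p}\phi\,ds.\tag{9}$$

*Proof.* Young's inequality gives $N(t)\ge t$, so $\ell(a)\le\pi/2$. On $[0,1]$ we have $N(t)\le\min(1,t+2/p)$. Hence $\ell(1)\ge\sqrt2$, and $\ell(1)\to\pi/2$ as $p\to\infty$. Keeping only one of the two terms of $N$ shows that $\ell(a)\to0$ as $a\to0$ and as $a\to\infty$. The supremum in (5) is thus attained at some $a_*$.

Let $w_a$ solve $-w''=N(w)$, $w(0)=a$, $w'(0)=0$. This function is even, $w_a'<0$ on $(0,\infty)$, and its positive zero is $\ell(a)$. Set

$$w_*=w_{a_*},\qquad \phi=\partial_aw_a|_{a=a_*}.$$

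Since $w_a(\ell_p)\le0$ with equality at $a_*$, we have $\phi(\ell_p)=0$. Both $\phi$ and $w_*'$ solve $-y''=N'(w_*)y$, and $w_*'$ has no positive zero. By Sturm's separation theorem, $\phi$ has no zero in $(0,\ell_p)$. As $\phi(0)=1$, it is positive and concave in the interior.

The identity $\int\phi w_*''=\int w_*\phi''$ reads $\int\phi N(w_*)=\int\phi\,w_*^{p/(p-2)}$. By (4), this means $\int\phi=\int\phi\,w_*^{p/(p-2)}$. Since $-\phi''/\phi=w_*^{2/(p-2)}$, we obtain (9). □

The next lemma extends the one-dimensional weight to all chords of a disc.

**Lemma 2.4.** *Let $2<p<\infty$ and $R<\ell_p$. There is an even polynomial $v$ such that*

$$\omega(s,b)=\int_0^{2\pi}v(s\cos\theta+b\sin\theta)\,|\cos\theta|^{p-2}\,d\theta$$

*satisfies $\omega>0$ and $-\omega_{ss}\ge N(\omega)$ for $s^2+b^2\le R^2$.*

*Proof.* For $k>0$ we introduce the operators

$$X=s\partial_b-b\partial_s,\qquad M_kf(s,b)=\int_0^1f(t^{1/k}s,b)\,dt,\qquad\mathscr L_kE=XE+b\,M_k(E_s).\tag{10}$$

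Consider first a function

$$E(s,b)=\int_0^{2\pi}P(s\cos\theta+b\sin\theta)\,|\cos\theta|^k\,d\theta\tag{11}$$

with an even polynomial $P$. It is a polynomial in $s^2$ and $b^2$. Integration by parts in $\theta$ gives

$$XE=\int_0^{2\pi}P(s\cos\theta+b\sin\theta)\,\partial_\theta|\cos\theta|^k\,d\theta.$$

Since $\cos\theta\,\partial_\theta|\cos\theta|^k=-k\sin\theta\,|\cos\theta|^k$, we find $\partial_sXE=-kE_b$. Consequently $\partial_s(s^kXE)=-kb\,s^{k-1}E_s$ for $s>0$. Integration from $0$ to $s$ shows that every function (11) satisfies

$$\mathscr L_kE=0.\tag{12}$$

Choose $1<\mu<\ell_p/R$. On $[-R,R]$, the function $w(s)=w_*(\mu s)$ satisfies $w>0$ and $-w''>N(w)$. By approximation in $C^2$ we replace it by an even polynomial $w$ with the same properties. Define $v$ by dividing the coefficient of $s^{2j}$ in $w$ by $\int_0^{2\pi}|\cos\theta|^{p-2+2j}d\theta$. Then $\omega(s,0)=w(s)$.

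By symmetry it suffices to work in the quarter disc $s,b\ge0$. The function $-\omega_{ss}$ has the form (11) with $k=p$, and it is positive for $b=0$. By (12) and Lemma A.1, it is nonnegative. Thus $h=-\omega_s$, which vanishes for $s=0$, is nonnegative and nondecreasing in $s$. Using (12) with $k=p-2$, we get

$$X\omega=b\,M_{p-2}h\ge0.$$

As $X$ is the angular derivative, $\omega(s,b)\ge w(\sqrt{s^2+b^2})>0$.

Now let $E=-\omega_{ss}-N(\omega)$. Then $E(s,0)>0$ and

$$\mathscr L_pE=b\,\Big[M_p\big(N'(\omega)h\big)-N'(\omega)\,M_{p-2}h\Big].$$

Since $N'(\omega)$ is nonincreasing in $s$, we have $M_p(N'(\omega)h)\ge N'(\omega)M_ph$. Since $h$ is nondecreasing and $t^{1/p}\ge t^{1/(p-2)}$, we have $M_ph\ge M_{p-2}h$. Hence $\mathscr L_pE\ge0$, and Lemma A.1 gives $E\ge0$. □

### 2.4 The best constant

For the lower bounds we use the fact that a flow with a concave stream function can be brought to rest at the wall without adding swirl.

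**Lemma 2.5.** *Let $G$ be a bounded convex domain. Let $\Psi\in C^\infty(G)\cap C(\bar G)$ be concave, positive in $G$ and zero on $\partial G$. There are divergence-free fields $\mathbf u_n\in C_c^\infty(G)^2$ with $\sigma(\mathbf u_n)^2\le\det D^2\Psi$ and $\mathbf u_n\to\mathbf{curl}\,\Psi$ pointwise in $G$.*

*Proof.* Let $\chi_n$ be smooth and convex, with $\chi_n=0$ on $(-\infty,1/n]$ and $\chi_n'=1$ on $[2/n,\infty)$. Put $\mathbf u_n=\mathbf{curl}\,\chi_n(\Psi)$. Then

$$\det\nabla\mathbf u_n=(\chi_n')^2\det D^2\Psi+\chi_n'\chi_n''\,\big(D^2\Psi\,\mathbf{curl}\,\Psi\big)\cdot\mathbf{curl}\,\Psi .$$

Here $0\le\chi_n'\le1$, $\det D^2\Psi\ge0$, and the last term is nonpositive. □

The test functions for $p>2$ are adapted from the power and logarithmic barriers of [2], [9]. Let $\phi\in C^2[-\ell,\ell]$ vanish at $\pm\ell$ and be smooth in the interior, with $\phi>0$ and $\phi''<0$ there. On the thin convex domain

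$$G_\varepsilon=\{|x_1|<\ell,\ 0<x_2<\varepsilon\phi(x_1)\}$$

we put

$$\Psi=\varepsilon\phi(x_1)f_\beta(t),\qquad t=\frac{x_2}{\varepsilon\phi(x_1)},\qquad f_\beta(t)=\frac{t^\beta-t}{1-\beta}\quad(0<\beta<1),\qquad f_1(t)=-t\log t.\tag{13}$$

For $0<\beta\le1$ we have $f_\beta-tf_\beta'=t^\beta$ and $f_\beta''=-\beta t^{\beta-2}$. Differentiation gives

$$\partial_2\Psi=f_\beta'(t),\qquad\det D^2\Psi=\frac{\phi''}{\phi}f_\beta''\,(f_\beta-tf_\beta')=-\beta\,\frac{\phi''}{\phi}\,t^{2\beta-2}.\tag{14}$$

Since also $\partial_2^2\Psi<0$, the function $\Psi$ is concave and Lemma 2.5 applies. The area element is $\varepsilon\phi(x_1)\,dx_1\,dt$.

**Theorem 2.1.** *For every bounded domain $\Omega\subset\mathbb R^2$ and $2\le p<\infty$,*

$$\tfrac12K_pL\le C_p(\Omega)\le K_pR.$$

*In particular, $C_p(\Omega)=K_pR$ if $L=2R$, as is the case for centrally symmetric convex domains. Moreover, $C_2(\Omega)=R$ for every convex $\Omega$.*

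*Proof.* *Upper bound for $p>2$.* Suppose that $R<\ell_p$ and $\sigma\in L^p$. Apply Lemma 2.2 with the polynomial $v$ of Lemma 2.4 as weight, and integrate over all unit vectors $e$. At a point where $\mathbf u\ne0$, let $(s,b)$ be the coordinates of $x$ in an orthonormal frame whose first vector is $\mathbf u/|\mathbf u|$. Then $s^2+b^2\le R^2$, and Fubini's theorem gives

$$-\int|\mathbf u|^p\,\omega_{ss}(s,b)\,dx=p(p-1)\int|\mathbf u|^{p-2}\,\omega(s,b)\det\nabla\mathbf u\,dx.$$

By Lemma 2.4 and Young's inequality,

$$\begin{aligned}\int|\mathbf u|^pN(\omega)&\le p(p-1)\int|\mathbf u|^{p-2}\omega\,\sigma^2\\&\le\frac{p-2}{p}\int|\mathbf u|^p\omega^{p/(p-2)}+\frac2p\big(p(p-1)\big)^{p/2}\int\sigma^p.\end{aligned}$$

The terms containing $\omega$ are finite and cancel. Thus $C_p(\Omega)\le\sqrt{p(p-1)}$ whenever $R<\ell_p$. By (3), $C_p(\Omega)\le K_pR$ in general.

*Lower bound for $p>2$.* Suppose that $L>2\ell_p$. Use (13) with the function $\phi$ of Lemma 2.3 and $1-1/p<\beta<1$. For small $\varepsilon$, a congruent copy of $G_\varepsilon$ lies in $\Omega$. Let $I_\beta=\|t^{\beta-1}\|_{L^p(0,1)}$. Lemma 2.5, Fatou's lemma, (14) and (9) give

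$$C_p(\Omega)\ge\frac{\|f_\beta'\|_{L^p(0,1)}}{\sqrt\beta\,I_\beta}\ge\frac{\beta I_\beta-1}{(1-\beta)\sqrt\beta\,I_\beta}.$$

As $\beta\downarrow1-1/p$, we have $I_\beta\to\infty$, and the right hand side tends to $\sqrt{p(p-1)}$. By (3), $C_p(\Omega)\ge K_pL/2$ in general.

*The case $p=2$.* Use (6) with $F(t)=t^2$ and $w(s)=R^2/2-s^2$ in both coordinate directions. Addition gives

$$\int|\mathbf u|^2=\int(R^2-|x|^2)\det\nabla\mathbf u\le R^2\int\sigma^2.$$

For the converse, let $T\subset\Omega$ be an open triangle with vertices $z_i$, opposite side lengths $a_i$ and barycentric coordinates $\mu_i$. Given positive numbers $\lambda_i$ with sum $1$, define $\Psi=\min_i\mu_i/\lambda_i$ on $\mathbb R^2$. On a part of $T$ of area $\lambda_i|T|$, its gradient is $\nabla\mu_i/\lambda_i$, of length $a_i/(2|T|\lambda_i)$. Let $T^*$ be the triangle spanned by these three gradients. Since $|\det(\nabla\mu_i,\nabla\mu_j)|=1/(2|T|)$ for $i\ne j$,

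$$\int_T|\nabla\Psi|^2=\frac1{4|T|}\sum_i\frac{a_i^2}{\lambda_i},\qquad|T^*|=\frac1{4|T|\lambda_1\lambda_2\lambda_3}.$$

A mollification $\Psi_\varepsilon$ with an even kernel is concave and satisfies $\Psi_\varepsilon\le\Psi$. Its gradient takes values in $T^*$, so $\int\det D^2\Psi_\varepsilon\le|T^*|$. We apply Lemma 2.5 on $\{\Psi_\varepsilon>0\}\subset T$ and let $\varepsilon\to0$. This yields

$$C_2(\Omega)^2\ge\sum_{i<j}\lambda_i\lambda_j|z_i-z_j|^2=\sum_i\lambda_i\Big|z_i-\sum_j\lambda_jz_j\Big|^2.$$

By continuity, zero weights are allowed. The weights $(\frac12,\frac12,0)$ give $C_2(\Omega)\ge L/2$.

Finally, the circumcentre is a convex combination of two or three points of $\bar\Omega$ on the circumcircle. If $\Omega$ is convex, we take these points as vertices, adding a third with weight zero if necessary. We obtain $C_2(\Omega)\ge R$. □

### 2.5 The exponential threshold

We first show that fast regions are almost straight.

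**Lemma 2.6.** *Let $\mathbf u$ be smooth, divergence-free and supported in a disc of diameter $D$, with $\|\sigma\|_2\le A$. For every unit vector $e$ and every $c_0>0$ there is a regular value $c\in(c_0,c_0+1)$ of $\mathbf u\cdot e$ such that each component of $\{\mathbf u\cdot e>c\}$ lies within distance $2D(A+A^2)/c_0$ of some line.*

*Proof.* Write $\mathbf u=\mathbf{curl}\,\psi$ with $\psi=0$ outside the disc. By Aleksandrov's argument [3, Section 9.1], every vector of length less than $\|\psi\|_\infty/D$ is a value of $\nabla\psi$ at a point where $D^2\psi$ is semidefinite. The area formula gives $\pi\|\psi\|_\infty^2/D^2\le A^2$, so $\|\psi\|_\infty\le DA$.

On a regular level curve of $\mathbf u\cdot e$ with unit tangent $\tau$,

$$|\det\nabla\mathbf u|=|\nabla(\mathbf u\cdot e)|\,|\partial_\tau\mathbf u|.$$

Recall that $\int|\det\nabla\mathbf u|\le2A^2$. By the coarea formula and Sard's theorem, there is a regular value $c\in(c_0,c_0+1)$ with

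$$\int_{\{\mathbf u\cdot e=c\}}|\partial_\tau\mathbf u|\,ds\le2A^2.$$

Let $\Gamma$ be the outer boundary curve of a component $U$ of $\{\mathbf u\cdot e>c\}$, and fix $x_0\in\Gamma$. For $x\in\Gamma$, differentiate $z\mapsto\psi(z)+\nabla\psi(z)\cdot(x-z)$ along an arc of $\Gamma$ from $x_0$ to $x$. The derivative is $(x-z)\cdot\partial_\tau\nabla\psi(z)$. Therefore

$$|\psi(x)-\psi(x_0)-\nabla\psi(x_0)\cdot(x-x_0)|\le2DA^2.$$

Hence $|\nabla\psi(x_0)\cdot(x-x_0)|\le2D(A+A^2)$ on $\Gamma$. The same holds on the convex hull of $\Gamma$, which contains $U$. Since $|\nabla\psi(x_0)|\ge c_0$, the claim follows. □

This allows us to use a separate weight on each fast region.

**Lemma 2.7.** *Let $0<k<\pi/\bar L$ and $A>0$. There are $c_1,m>0$, depending only on $\Omega$, $k$ and $A$, with the following property. Let $\mathbf u\in V(\Omega)$ satisfy $\|\sigma\|_2<A$, let $e$ be a unit vector and put $z=(\mathbf u\cdot e-c_1)^+$. Then there is a measurable function $\rho$ with $m\le\rho\le1$ such that*

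$$k^2\int\rho\,F(z)\,dx=\int\rho\,F''(z)\det\nabla\mathbf u\,dx\tag{15}$$

*for all $F\in C^2[0,\infty)$ with $F(0)=F'(0)=F''(0)=0$ and bounded $F''$.*

*Proof.* Fix $L'\in(\bar L,\pi/k)$. There is $\delta\in(0,1)$ such that every connected set lying within distance $\delta$ of both $\Omega$ and some line has diameter at most $L'$. Otherwise, a Hausdorff limit of the closures of counterexamples would be a segment in $\bar\Omega$ of length at least $L'$. Set

$$D=2R+2,\qquad c_0=2D(A+A^2)/\delta,\qquad c_1=c_0+1,\qquad m=\cos(kL'/2).$$

For small $\varepsilon<\delta$, Lemma 2.6 applies to the mollification $\mathbf u_\varepsilon$. It provides a level $c<c_1$ such that the finitely many components $U_j$ of $\{\mathbf u_\varepsilon\cdot e>c\}$ have diameter at most $L'$. Choose $s_j$ with $|x\cdot e-s_j|\le L'/2$ on $U_j$. Put $\rho_\varepsilon=\cos\big(k(x\cdot e-s_j)\big)$ on $U_j$ and $\rho_\varepsilon=1$ elsewhere.

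The function $t\mapsto F((t-c_1)^+)$ is $C^2$, and its composition with $\mathbf u_\varepsilon\cdot e$ vanishes near $\partial U_j$. We may therefore multiply (7) by $\rho_\varepsilon$ and integrate by parts on each $U_j$. This proves (15) for $\mathbf u_\varepsilon$ and $\rho_\varepsilon$. Along a subsequence, $\rho_\varepsilon$ converges weakly-$*$ in $L^\infty$, while the other factors converge in $L^1$. □

**Theorem 2.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded domain, and for $\alpha>0$ let*

$$S(\alpha)=\sup\Big\{\int_\Omega\exp(\alpha|\mathbf u|)\,dx:\ \mathbf u\in V(\Omega),\ \det\nabla\mathbf u\le1\ \text{a.e.}\Big\}.$$

*(i) $S(\alpha)$ is finite for $\alpha<\pi/\bar L$ and infinite for $\alpha>\pi/L$. If $\Omega$ is convex, it is finite if and only if $\alpha<\pi/\operatorname{diam}\Omega$.*

*(ii) The constants in (2) satisfy*

$$\frac L\pi\le\liminf_{p\to\infty}\frac{C_p(\Omega)}p\le\limsup_{p\to\infty}\frac{C_p(\Omega)}p\le\frac{\bar L}\pi.$$

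*Proof.* Let $\alpha<\mu<k<\pi/\bar L$. Choose unit vectors $e_1,\dots,e_q$ such that $\alpha|\xi|\le\mu\max_j\xi\cdot e_j$ for all $\xi\in\mathbb R^2$. We use Lemma 2.7 with $A=1+|\Omega|^{1/2}$. It applies whenever $\|\sigma\|_p\le1$ for some $p\in[2,\infty]$. With $z_j=(\mathbf u\cdot e_j-c_1)^+$ we have

$$\alpha|\mathbf u|\le\mu\big(c_1+\max_jz_j\big).\tag{16}$$

(i) Let $\sigma\le1$. Define $F_n$ by $F_n(0)=F_n'(0)=0$ and $F_n''(t)=\mu^2\sinh(\mu\min(t,n))$. Then

$$F_n(t)\uparrow\sinh\mu t-\mu t,\qquad 0\le F_n''(t)\le\mu^2\big(F_n(t)+\mu t\big).$$

From (15) and Theorem 2.1 with $p=2$ we obtain

$$m(k^2-\mu^2)\int F_n(z_j)\le\mu^3\|\mathbf u\|_1\le\mu^3R\,|\Omega|.$$

Letting $n\to\infty$, we see that $\int_\Omega\exp(\mu z_j)$ is bounded independently of $\mathbf u$. By (16), $S(\alpha)<\infty$.

Conversely, for any $\alpha>0$ use (13) with $\phi(s)=\cos\alpha s$, $\ell=\pi/(2\alpha)$ and $\beta=1$. By (14), $\Psi/\alpha$ has Hessian determinant $1$. Moreover, $|\nabla\Psi|\ge-\log t-1$, so $\exp|\nabla\Psi|$ is not integrable over $G_\varepsilon$. By Lemma 2.5 and Fatou's lemma, $S(\alpha)=\infty$ as soon as $\Omega$ contains a copy of some $G_\varepsilon$.

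This is the case if $\alpha>\pi/L$. If $\Omega$ is convex, then $L=\bar L=\operatorname{diam}\Omega$, and a diameter of $\bar\Omega$ is a side of an open triangle in $\Omega$. Since $\phi(s)\le\alpha(\ell-|s|)$, a copy of $G_\varepsilon$ fits into this triangle for $\alpha=\pi/L$ and small $\varepsilon$.

(ii) The lower bound follows from Theorem 2.1 and Lemma 2.3. For the upper bound, let $2<p<\infty$ and $\|\sigma\|_p\le1$. Insert the functions $F_n$ of Lemma 2.2 into (15). By (8) and Hölder's inequality,

$$k^2\Big(\int\rho\,F_n(z_j)\Big)^{2/p}\le p(p-1).$$

Thus $\|z_j\|_p\le m^{-1/p}p/k$, and (16) gives

$$C_p(\Omega)\le\frac\mu\alpha\Big(c_1|\Omega|^{1/p}+\Big(\frac qm\Big)^{1/p}\frac pk\Big).$$

The numbers $c_1$, $m$ and $q$ do not depend on $p$. Hence $\limsup C_p(\Omega)/p\le1/\alpha$ for every $\alpha<\pi/\bar L$. □

**Remark 2.1.** For the annulus $r<|x|<1$ we have $L=\bar L=2\sqrt{1-r^2}$. The threshold is therefore exactly $\pi/(2\sqrt{1-r^2})$, although the diameter is $2$ for every $r$.

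**Remark 2.2.** We do not determine $C_p(\Omega)$ when $L<2R$, except for $p=2$ and convex $\Omega$. For non-convex domains, the finiteness of $S(\alpha)$ in the range $\pi/\bar L\le\alpha\le\pi/L$ is also left open.

## 3 Examples

### 3.1 The vortex cost functional

The integrand in (1) is cubic near zero and linear at infinity. Identity (6) handles both regimes at once.

**Theorem 3.1.** *For every bounded domain $\Omega\subset\mathbb R^2$ and every $\mathbf u\in V(\Omega)$,*

$$J(\mathbf u,\Omega)\ge\int_\Omega g\Big(\frac{|\mathbf u|^2}{90R^2}\Big)\,dx.\tag{17}$$

*Proof.* Let $\gamma(t)=g(t)/t=t^2/(1+t^2)$ for $t\ge0$. This function is increasing, so $\gamma(\tau)\,t\le g(\tau)+g(t)$ for $\tau,t\ge0$. Furthermore,

$$0\le\frac{d^2}{ds^2}\,g(s^2)=\frac{30s^4+2s^{12}}{(1+s^4)^3}\le30\,\gamma(s^2).$$

Use (6) with $w(s)=R^2-s^2$ and $F(t)=g\big(t^2/(45R^2)\big)$. With $\tau_i=u_i^2/(45R^2)$ we find

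$$2\int g(\tau_i)\le\frac23\int\gamma(\tau_i)\,\sigma^2\le\frac23\Big(\int g(\tau_i)+J(\mathbf u,\Omega)\Big).$$

Thus $\int g(\tau_i)\le J(\mathbf u,\Omega)/2$ for $i=1,2$. Since $|\mathbf u|^2/(90R^2)\le\max(\tau_1,\tau_2)$, inequality (17) follows. □

The constant $90$ has not been optimized. The growth rates in (17) are exact: for a nonzero smooth compactly supported flow $\lambda\mathbf u$, both sides are of order $\lambda^6$ as $\lambda\to0$ and of order $\lambda^2$ as $\lambda\to\infty$.

As a consequence, shape design cannot make the cost of a forced flow arbitrarily small.

**Corollary 3.1.** *Let $B$ be a disc in a bounded hold-all domain $\mathscr D\subset\mathbb R^2$, and let $\eta_0>0$. Suppose that $\mathbf f\in\mathbf L^2(\mathscr D)$ and that $\operatorname{curl}\mathbf f$ is not the zero distribution in $B$. There is $c>0$ such that $J(\mathbf u,\Omega)\ge c$ for every domain $B\subset\Omega\subset\mathscr D$, every $0<\eta\le\eta_0$ and every weak solution $\mathbf u\in V(\Omega)$ of*

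$$-\eta\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla P=\mathbf f.$$

*Proof.* Fix a divergence-free $\varphi\in C_c^\infty(B)^2$ with $\int\mathbf f\cdot\varphi=1$. Testing the equation gives

$$1\le\eta_0\|\Delta\varphi\|_2\|\mathbf u\|_2+\|\nabla\varphi\|_\infty\|\mathbf u\|_2^2.$$

So $\|\mathbf u\|_2$ has a uniform positive lower bound. For $t\ge0$ and $\delta>0$ we have $t\le\delta+(1+\delta^{-2})g(t)$. If $R_0$ is the circumradius of $\mathscr D$, then (17) yields

$$\frac{\|\mathbf u\|_2^2}{90R_0^2}\le\delta|\mathscr D|+(1+\delta^{-2})J(\mathbf u,\Omega).$$

It remains to choose $\delta$ small. □

### 3.2 The Monge-Ampère operator

For clamped functions, the log-Lipschitz modulus of continuity in [9] holds without convexity of the function or of the domain.

**Corollary 3.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded domain, and let $\psi\in H_0^2(\Omega)$ satisfy $\det D^2\psi\le1$ a.e. Then, with an absolute constant $C$,*

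$$|\psi(x)-\psi(y)|\le CR\,|x-y|\Big(1+\log^+\frac R{|x-y|}\Big).$$

*Proof.* Since $K_p\le p$, Theorem 2.1 gives $\|\nabla\psi\|_p\le pR(\pi R^2)^{1/p}$. Morrey's inequality $|\psi(x)-\psi(y)|\le C|x-y|^{1-2/p}\|\nabla\psi\|_p$ holds on $\mathbb R^2$ with a constant independent of $p\ge4$. Take $p=4+\log^+(R/|x-y|)$. □

### 3.3 The admissible exponents in two and three dimensions

The definitions of $V(\Omega)$, $R$ and $\sigma(\mathbf u)$ carry over to $\mathbb R^3$. There, a strong transverse strain can keep all eigenvalues real inside a fast thin jet.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^d$ be a bounded domain and $1\le p,r\le\infty$. An inequality $\|\mathbf u\|_r\le C\|\sigma(\mathbf u)\|_p$ holds on $V(\Omega)$ if and only if*

*(i) $p\ge2$, $r\le p$ and $r<\infty$, in the case $d=2$;*

*(ii) $r\le2\le p$, in the case $d=3$.*

*Moreover, for $d=3$ there are $c>0$ and, for all small $\varepsilon>0$, divergence-free fields $\mathbf u_\varepsilon\in C_c^\infty(\Omega)^3$ with*

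$$\sigma(\mathbf u_\varepsilon)\le1,\qquad\big|\{|\mathbf u_\varepsilon|\ge c/\varepsilon\}\big|\ge c\,\varepsilon^2.\tag{18}$$

*Proof.* *Sufficiency.* For $d=2$, use Theorem 2.1 and Hölder's inequality. For $d=3$, put $Q=-\frac12\operatorname{tr}\big((\nabla\mathbf u)^2\big)$. If the eigenvalues are real, then $Q\le0$. Otherwise they have the form $a\pm i\sigma$ and $-2a$, and $Q=\sigma^2-3a^2$. We test the identity $\sum_{i,j}\partial_i\partial_j(u_iu_j)=-2Q$ with $(|x|^2-R^2)/2$ and obtain

$$\int|\mathbf u|^2=\int(R^2-|x|^2)\,Q\le R^2\int\sigma^2.$$

Hölder's inequality gives the remaining cases.

For the counterexamples, it suffices to construct fields supported in one fixed bounded set, which can then be scaled into $\Omega$. Let $0<\varepsilon<1/4$, and let $(\varrho,\theta)$ be polar coordinates in the plane. We fix three smooth functions:

- a concave nondecreasing $\kappa$ with $\kappa(t)=t$ on $[0,1]$, constant on $[2,\infty)$;
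- a nonincreasing $\chi$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$;
- a compactly supported $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$.

A planar divergence-free field $\mathbf v$ has the divergence-free lift $(\zeta(x_3)\mathbf v(x_1,x_2),0)$. Its gradient is block triangular, so its swirling strength is $\zeta\,\sigma(\mathbf v)$.

*Failure for $p<2$.* Let $\mathbf v=h(\varrho)(-\sin\theta,\cos\theta)$ with $h(\varrho)=\chi(\varrho)\kappa(\varrho/\varepsilon)$. Then $\det\nabla\mathbf v=hh'/\varrho$. Hence $\sigma\le C/\varepsilon$ for $\varrho\le2\varepsilon$, and $\sigma=0$ elsewhere. Thus $\|\sigma\|_p\to0$ as $\varepsilon\to0$, while $\|\mathbf v\|_1$ stays away from zero. The lift has the same properties.

*Failure for $d=2$ and $r>p$ or $r=\infty$.* Fix a smooth compactly supported divergence-free $\mathbf v$ with $v_1\not\equiv0$, and let $T=\operatorname{diag}(1,\varepsilon)$. The Jacobian of $T\mathbf v(T^{-1}x)$ is similar to $D\mathbf v(T^{-1}x)$. The $L^r$ norm of this field is at least $c\,\varepsilon^{1/r}$, whereas the $L^p$ norm of its swirling strength is $C\varepsilon^{1/p}$. This excludes $r>p$. Theorem 2.2(i) excludes $r=p=\infty$.

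*Failure for $d=3$ and $r>2$.* It is enough to prove (18). Put

$$f(\varrho)=\int_0^\varrho\kappa(t/\varepsilon)\,dt,\qquad\psi=\chi(\varrho)f(\varrho)\sin2\theta,\qquad\mathbf v=\mathbf{curl}\,\psi.$$

For $\varrho\le\varepsilon$ we have $\mathbf v=\varepsilon^{-1}(x_1,-x_2)$. For $0<\varrho\le\frac12$, the diagonal entries of $D^2\psi$ in the polar frame are

$$f''\sin2\theta\qquad\text{and}\qquad\varrho^{-2}(\varrho f'-4f)\sin2\theta.$$

Here $f''\ge0$, and the concavity of $f'$ gives $\varrho f'\le2f$. The product of these entries is nonpositive, so $\det D^2\psi\le0$. For $\varrho\ge\frac12$, the Hessian is bounded uniformly in $\varepsilon$. The lift $\mathbf U$ of $\mathbf v$ therefore satisfies $\sigma(\mathbf U)\le C_0$, with $C_0$ independent of $\varepsilon$.

Let $Z=\{\varrho<1,\ |x_3|<1\}$ and $\Lambda=\operatorname{diag}(1,-1,0)$. Fix a divergence-free $\mathbf W\in C_c^\infty(Z)^3$ with $W_3\not\equiv0$. Since $\Lambda$ has distinct real eigenvalues, we can take $\mathbf W$ so small that $\Lambda+D\mathbf W$ has real eigenvalues everywhere. With $T=\operatorname{diag}(\varepsilon,\varepsilon,1)$, set

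$$\mathbf u(x)=\mathbf U(x)+\varepsilon^{-1}T\,\mathbf W(T^{-1}x).$$

This field is divergence-free and equals $\mathbf U$ outside $TZ$. Inside $TZ$,

$$D\mathbf u(x)=\varepsilon^{-1}T\big(\Lambda+D\mathbf W(T^{-1}x)\big)T^{-1}$$

has real eigenvalues. Hence $\sigma(\mathbf u)\le C_0$ everywhere. On the other hand, $u_3(x)=\varepsilon^{-1}W_3(T^{-1}x)$ and $\det T=\varepsilon^2$. Scaling into $\Omega$ and multiplying by a constant independent of $\varepsilon$ gives (18). □

## A Appendix

**Lemma A.1.** *Let $k>1$ and let $\mathscr L_k$ be given by (10). Suppose that $E(s,b)=\tilde E(s^2,b^2)$, where $\tilde E$ is $C^1$ near the triangle*

$$\mathscr T=\{(\xi,\zeta):\xi,\zeta\ge0,\ \xi+\zeta\le R^2\}.$$

*If $\mathscr L_kE\ge0$ on the quarter disc $\{s,b\ge0,\ s^2+b^2\le R^2\}$, and $E(s,0)\ge0$ for $0\le s\le R$, then $E\ge0$ on the quarter disc.*

*Proof.* We have $\mathscr L_kE=2sb\,(\mathscr A\tilde E)(s^2,b^2)$, where

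$$\mathscr AH(\xi,\zeta)=H_\zeta-H_\xi+k\int_0^1\lambda^kH_\xi(\lambda^2\xi,\zeta)\,d\lambda.$$

By continuity, $\mathscr A\tilde E\ge0$ on all of $\mathscr T$. For $\delta>0$, the function $H=\tilde E+\delta\zeta$ therefore satisfies $\mathscr AH\ge\delta$.

Suppose that $H$ attains its minimum over $\mathscr T$ at a point with $\zeta>0$. One can move from this point within $\mathscr T$ in the directions $(0,-1)$ and $(1,-1)$. Hence $H_\zeta\le0$ and $H_\zeta-H_\xi\le0$ there. If $\xi=0$, then

$$\mathscr AH=\frac k{k+1}H_\zeta+\frac1{k+1}(H_\zeta-H_\xi)\le0.$$

If $\xi>0$, integration by parts gives

$$\mathscr AH=H_\zeta-H_\xi-\frac{k(k-1)}{2\xi}\int_0^1\lambda^{k-2}\big(H(\lambda^2\xi,\zeta)-H(\xi,\zeta)\big)\,d\lambda\le0.$$

Both cases contradict $\mathscr AH\ge\delta$. The minimum is thus attained on $\zeta=0$, and so $H\ge0$. Letting $\delta\to0$ completes the proof. □
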